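# On the limiting rankings of walk-based centrality measures: a short proof of the Benzi–Klymko theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the adjacency matrix of a connected, simple, undirected graph, assumed primitive, and let $f$ be a power series with positive coefficients and positive radius of convergence. Benzi and Klymko proved that the node rankings given by the diagonal entries and the row sums of $f(tA)$ tend to the degree ranking as $t\to0+$. If $f$ is entire or diverges at its radius of convergence, they tend to the eigenvector ranking at the other end of the parameter range. We derive both limits from one identity, obtained by subtracting the scores of two nodes and dividing by a power of $t$. No lemma on ratios of power series is needed. The proof carries over to row and column sums for primitive digraphs. A six-node example shows that primitivity cannot be omitted from the directed eigenvector limit for general $f$.

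**Key words.** centrality, communicability, adjacency matrix, matrix functions, graph walks

## 1. Introduction

A common way to rank the nodes of a network is to count the walks that leave each node, or that return to it, with weights depending on their length. Katz centrality, subgraph centrality and total communicability all arise in this way. Each contains a parameter that controls the weight of long walks, and the ranking may change with that parameter.

The main theorem of Benzi and Klymko [3, Theorem 5.1] identifies the rankings at the two ends of the parameter range. For undirected networks with primitive adjacency matrix, small values give the degree ranking. Under a divergence condition on the weights, large values give the eigenvector ranking. Their proof of the second limit expands each score in eigenvectors and shows that the ratios $f(t\lambda_r)/f(t\lambda_1)$, $r\ge2$, tend to zero. This takes two preliminary lemmas, with different arguments for finite and infinite radius of convergence.

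Here we prove the same theorem, under the same hypotheses, without estimating any such ratio. Ranking two nodes requires only the sign of the difference of their scores. After division by a suitable power of $t$, that sign can be read off at either endpoint.

Sections 2 and 3 fix the notation. Section 4.1 contains the whole proof of the theorem, and the rest of section 4 treats directed, weighted and imprimitive networks. Section 5 compares the argument with the original one, section 6 credits earlier work, and section 7 concludes.

## 2. Background and definitions

Unless stated otherwise, graphs and digraphs are *simple* (no weights, loops or multiple edges) and have $n\ge2$ nodes. We write $A$ for the adjacency matrix, $\lambda_1,\dots,\lambda_n$ for its eigenvalues, and $\mathbf 1$ for the all-ones vector. The out-degrees and in-degrees are the entries of $A\mathbf 1$ and $A^T\mathbf 1$. In an undirected graph, node $i$ has degree $d_i=[A\mathbf 1]_i=[A^2]_{ii}$.

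The matrix of a connected graph or strongly connected digraph is irreducible. The Perron–Frobenius theorem [8, Theorem 8.4.4] states that the spectral radius of a nonnegative irreducible matrix is a positive, algebraically simple eigenvalue $\lambda_1$, with positive right and left eigenvectors $\mathbf x_1$ and $\mathbf y_1$. These vectors define *eigenvector centrality*. Such a matrix is *primitive* if $|\lambda_r|<\lambda_1$ for all $r\ge2$.

If $A$ is symmetric, it has orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_n$ with $\mathbf q_1>\mathbf 0$. If it is also primitive, then

$$
\frac{A^k}{\lambda_1^k}=\sum_{r=1}^n\Big(\frac{\lambda_r}{\lambda_1}\Big)^k\mathbf q_r\mathbf q_r^T\;\longrightarrow\;\mathbf q_1\mathbf q_1^T\qquad(k\to\infty). \tag{2.1}
$$

## 3. Functional centrality measures

Following [3], let $\mathcal P$ be the class of series $f(z)=\sum_{k\ge0}c_kz^k$ with every $c_k>0$ and with radius of convergence $R\in(0,\infty]$. Put $t^*=R/\lambda_1$. For $0<t<t^*$, the *$f$-subgraph centrality* and the *total $f$-communicability* of node $i$ are

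$$
SC_i(t)=\sum_{k\ge0}c_k[A^k]_{ii}\,t^k,\qquad TC_i(t)=\sum_{k\ge0}c_k[A^k\mathbf v]_i\,t^k,
$$

that is, $[f(tA)]_{ii}$ and $[f(tA)\mathbf v]_i$. The *preference vector* $\mathbf v>\mathbf 0$ is $\mathbf 1$ unless another choice is specified. Both series converge, because $A^k\mathbf x_1=\lambda_1^k\mathbf x_1$ gives $0\le[A^k]_{ij}\le\lambda_1^k\,x_1(i)/x_1(j)$.

The subclass $\mathcal P_\infty$ is defined by $R=\infty$. The subclass $\mathcal P^\infty$ is defined by $R<\infty$ and $\sum_k c_kR^k=\infty$. Thus every $f\in\mathcal P_\infty\cup\mathcal P^\infty$ satisfies

$$
c_m+c_{m+1}R+c_{m+2}R^2+\cdots=\infty\qquad\text{for all } m\ge0. \tag{3.1}
$$

Indeed, the left side either has an infinite term or is a tail of a divergent series divided by $R^m$.

The ranking given by scores $S_i(t)$ *converges* to the ranking given by a vector $\mathbf u$ if $u_i>u_j$ implies $S_i(t)>S_j(t)$ for all $t$ close enough to the limit. There are finitely many pairs $i,j$, so one neighborhood serves for all of them. This is the sense in which rankings converge in [3]; see Remarks 1 and 2 below.

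## 4. Limiting behavior of the rankings

### 4.1. Undirected networks

**Theorem 4.1** (Benzi and Klymko). *Suppose that a connected, simple, undirected graph has primitive adjacency matrix $A$, and let $f\in\mathcal P$.*

*(i) As $t\to0+$, the rankings given by $SC_i(t)$ and by $TC_i(t)$ converge to the degree ranking.*

*(ii) If $f\in\mathcal P_\infty\cup\mathcal P^\infty$, then as $t\to t^*-$ both rankings converge to the one given by $\mathbf q_1$.*

*(iii) Part (ii) holds for every preference vector $\mathbf v>\mathbf 0$.*

*Proof.* Let $S$ be either score, and fix nodes $i,j$. Put $\delta_k=[A^k]_{ii}-[A^k]_{jj}$ if $S=SC$, and $\delta_k=[A^k\mathbf v]_i-[A^k\mathbf v]_j$ if $S=TC$. For every $m\ge0$,

$$
\frac{S_i(t)-S_j(t)}{t^m}=\sum_{k<m}c_k\delta_k\,t^{k-m}+\sum_{k\ge m}c_k\delta_k\,t^{k-m}. \tag{4.1}
$$

For (i), suppose that $d_i>d_j$. Take $m=2$ for $SC$ and $m=1$ for $TC$. Then $\delta_k=0$ for $k<m$, and $\delta_m=d_i-d_j$. Hence (4.1) tends to $c_m(d_i-d_j)>0$ as $t\to0+$.

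For (ii) and (iii), suppose that $q_1(i)>q_1(j)$. By (2.1), $\delta_k/\lambda_1^k$ tends to $q_1(i)^2-q_1(j)^2$ for $SC$, and to $(\mathbf q_1^T\mathbf v)\,(q_1(i)-q_1(j))$ for $TC$. Both limits are positive, so we can fix $\varepsilon>0$ and $m$ with $\delta_k\ge\varepsilon\lambda_1^k$ for all $k\ge m$. Now let $t$ increase to $t^*$. The first sum in (4.1) stays bounded, since it is a polynomial in $1/t$. The second is at least

$$
\varepsilon\lambda_1^m\sum_{k\ge m}c_k(t\lambda_1)^{k-m},
$$

which tends to $\infty$ by monotone convergence and (3.1). Hence $S_i(t)>S_j(t)$ for all $t$ near $t^*$. ∎

**Remark 1.** The proof in [3] also yields the limits of the normalized scores, and so does this one. Write $S_i(t)=\sum_k c_kw_kt^k$. In the setting of (i), with the same $m$, the leading term gives $(S_i(t)-c_0)/(c_mt^m)\to d_i$.

In the setting of (ii) and (iii), the last paragraph of the proof applies to any real sequence $\delta_k$ for which $\delta_k/\lambda_1^k$ has a finite positive limit. It shows that $\sum_k c_k\delta_kt^k>0$ near $t^*$. Let $L=\lim_k w_k/\lambda_1^k$, which is $q_1(i)^2$ or $(\mathbf q_1^T\mathbf v)\,q_1(i)$. For $\eta>0$, the two choices $\delta_k=\eta\lambda_1^k\pm(w_k-L\lambda_1^k)$ give

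$$
|S_i(t)-Lf(t\lambda_1)|<\eta f(t\lambda_1)\qquad\text{for } t \text{ near } t^*.
$$

Therefore $S_i(t)/f(t\lambda_1)\to L$.

**Remark 2.** The theorem cannot be strengthened to preserve ties. Join each of three isolated nodes to all four endpoints of two disjoint edges. The resulting graph is connected, nonbipartite and 4-regular. Its matrix is therefore primitive, and all nodes tie in both degree and eigenvector centrality. However, the first three nodes lie in two triangles each and the other four lie in three. For $f(z)=1/(1-z)$, the difference of the corresponding subgraph centralities is thus a nonzero rational function. It has finitely many zeros, so the tie is broken near both endpoints.

### 4.2. Directed networks

Symmetry entered the analysis of $TC$ only through (2.1), so little changes for digraphs.

**Theorem 4.2.** *Let $A$ be the adjacency matrix of a strongly connected simple digraph, and let $f\in\mathcal P$.*

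*(i) As $t\to0+$, the rankings given by $f(tA)\mathbf 1$ and $f(tA^T)\mathbf 1$ converge to the out-degree and in-degree rankings, respectively.*

*(ii) Suppose that $A$ is primitive, $f\in\mathcal P_\infty\cup\mathcal P^\infty$ and $\mathbf v>\mathbf 0$. As $t\to t^*-$, the rankings given by $f(tA)\mathbf v$ and $f(tA^T)\mathbf v$ converge to those given by $\mathbf x_1$ and $\mathbf y_1$, respectively.*

*Proof.* By transposition it suffices to treat $A$. Part (i) follows from (4.1) with $m=1$, as before.

For (ii), normalize so that $\mathbf y_1^T\mathbf x_1=1$. The space $\mathbb C^n$ is the direct sum of the $A$-invariant subspaces $\operatorname{span}(\mathbf x_1)$ and $\{\mathbf u:\mathbf y_1^T\mathbf u=0\}$. The matrix $A/\lambda_1$ is the identity on the first, and by primitivity it has spectral radius less than 1 on the second. The powers of a matrix with spectral radius less than 1 tend to zero [8, Theorem 5.6.12], so $A^k/\lambda_1^k\to\mathbf x_1\mathbf y_1^T$. If $x_1(i)>x_1(j)$, then

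$$
\delta_k/\lambda_1^k\to(\mathbf y_1^T\mathbf v)\,(x_1(i)-x_1(j))>0,
$$

and the last paragraph of the proof of Theorem 4.1 applies. ∎

**Remark 3.** In [3, Theorem 5.2] the directed eigenvector limit is stated without primitivity. In that generality it is false, even for $\mathbf v=\mathbf 1$.

Take disjoint sets $V_1,V_2,V_3$ with 1, 2 and 3 nodes. Include all edges from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_3$ to $V_1$. This digraph is strongly connected. Write vectors that are constant on the three sets as triples. Then $A(a,b,c)=(2b,3c,a)$, and so

$$
A\mathbf 1=(2,3,1),\qquad A^2\mathbf 1=(6,3,2),\qquad A^3\mathbf 1=6\cdot\mathbf 1 .
$$

We have $\lambda_1=6^{1/3}<2$ and $\mathbf x_1=(2\lambda_1,\lambda_1^2,2)$, so eigenvector centrality puts $V_1$ strictly above $V_2$.

Now let $f(z)=(1+z)^2/(1-z^3)$. Its coefficients are $1,2,1,1,2,1,\dots$, so $f\in\mathcal P^\infty$ and $t^*=6^{-1/3}<2/3$. Its poles avoid the spectrum of $A$, which consists of $0$ and the cube roots of 6. For $i\in V_1$ and $j\in V_2$,

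$$
TC_i(t)-TC_j(t)=\frac{t(3t-2)}{1-6t^3}<0\qquad\text{for all }0<t<t^*.
$$

Thus $V_1$ is below $V_2$ throughout the parameter range.

The reduction to primitive matrices in [3, Remark 1] perturbs $A$ and then removes the perturbation. The example shows that this limit cannot in general be exchanged with $t\to t^*-$. The main theorem of [3] assumes primitivity and is unaffected.

### 4.3. Extensions to weighted and imprimitive networks

The arguments for $t\to t^*-$ never used the fact that $A$ is binary or has zero diagonal. They hold for every nonnegative primitive matrix (symmetric, in Theorem 4.1), so positive weights and loops are allowed. The limit of $TC$ as $t\to0+$ also holds with weights and loops, if the degrees are taken to be the row sums of $A$.

For the exponential and the resolvent, primitivity can be removed by a shift. For the exponential this was observed in [3, Remark 1].

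**Corollary 1.** *If $f(z)=e^z$ or $f(z)=1/(1-z)$, then Theorems 4.1 and 4.2 hold without the primitivity assumption.*

*Proof.* The limits as $t\to0+$ did not use primitivity. For the other limits, put $B=A+I$, which is nonnegative and irreducible and has the same eigenvectors as $A$. It is primitive, since $|\lambda_r|\le\lambda_1$ and $\lambda_r\ne\lambda_1$ imply $|1+\lambda_r|<1+\lambda_1$. Moreover,

$$
e^{tA}=e^{-t}e^{tB},\qquad (I-tA)^{-1}=\frac1{1+t}\Big(I-\frac t{1+t}B\Big)^{-1}.
$$

The positive scalar factors do not change rankings, and $t/(1+t)$ increases to $1/(1+\lambda_1)$ as $t$ increases to $1/\lambda_1$. The result for $B$ therefore gives the result for $A$. ∎

## 5. Discussion

In (4.1), with $\mathbf v=\mathbf 1$, the number $\delta_k$ is the lead of node $i$ over node $j$ in walks, or closed walks, of length $k$. A node of larger degree leads at the first length where the counts differ. When $A$ is primitive, a node of larger eigenvector centrality leads at every length from some point on, by a margin of order $\lambda_1^k$. The integer $m$ marks that first length, or that point.

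The limit $t\to0+$ is the same Taylor argument as in [3]. The saving is at the other endpoint, where the original proof has three stages:

1. It proves a limit theorem for quotients of entire series [3, Lemma 2].
2. It shows that $f(t\lambda_r)/f(t\lambda_1)\to0$, by one argument for $\mathcal P^\infty$ and another for $\mathcal P_\infty$ [3, Lemma 3].
3. It inserts these limits into the eigenvector expansion of each score.

For digraphs it also needs the derivatives of $f$ and the formula for $f(tA)$ in terms of the Jordan structure of $A$.

Dividing by $t^m$ instead of $f(t\lambda_1)$ removes the first two stages. The short walks then contribute a bounded amount whether $t^*$ is finite or infinite, and the long walks contribute a divergent series of positive terms. A one-sided bound with a single fixed $\varepsilon$ suffices, and $f$ is never evaluated at a subdominant eigenvalue. Beyond the Perron–Frobenius theorem, which is needed to state the result, the proof of Theorem 4.1 uses only (2.1) and monotone convergence.

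## 6. Related work

Theorem 4.1, the classes of functions in section 3, and the positive statements of sections 4.2 and 4.3 are due to Benzi and Klymko [3]. What is offered here is the proof by way of (4.1), together with the correction in Remark 3. For Katz centrality the eigenvector limit was known before. As recounted in [3], Bonacich and Lloyd [4] proved it for diagonalizable matrices, and Vigna [10] gave a proof without that restriction.

Among later treatments, Bartesaghi et al. [2, Theorems 4.1 and 4.2] prove the exponential case by eigenvector expansion. Arrigo, Higham and Noferini [1] study how the limits extend to non-cycling walks. Comparing two nodes as the parameter varies is also the viewpoint of the work on interlacing of rankings in [2] and by Deniskin and Benzi [6].

The ingredients of our proof are classical. The limit (2.1) is the power method. The resulting description of eigenvector centrality by long walks appears in [5, Theorem 2.2.4], and Benzi and Klymko use it in [3, section 7] to interpret their theorem after proving it.

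Separating finitely many terms from the tail of a series is the standard device behind the comparison theorems for power series [9, Part I] and the regularity of Abel and Borel summation [7]. It also occurs in [3, Lemma 2]. The limit at $t^*$ in Remark 1 is an instance of those comparison theorems, and matrix versions of such summation methods are developed by Wang, Lee and Lim [11]. None of these results is assumed above. We know of no earlier proof of Theorem 4.1 for general $f$ that avoids estimating a quotient of power series.

## 7. Conclusions

Both limits in the Benzi–Klymko theorem follow from the identity (4.1), with two choices of $m$. One argument covers diagonal entries and row sums, both classes of functions, and, at the upper endpoint, all positive preference vectors. It also applies to row and column sums for primitive digraphs. For imprimitive strongly connected digraphs, the eigenvector limit holds for the exponential and the resolvent but can fail for other admissible functions.
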